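\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,array}
\usepackage[noadjust]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\const}[1]{\mathsf{#1}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\E}{\mathsf{E}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\II}{\mathsf{I}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Rate-Distortion-Leakage Theorem for Single-Server Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weng, Yakimenka, Lin, Rosnes, and Kliewer expressed the optimal download rate of single-server information retrieval, under constraints on distortion and privacy leakage and for large files, as a minimum of conditional mutual information. We give a short and complete proof of their theorem. The server passes the dataset once through the test channel and returns the index of the first random codeword that is at least as good as the result. The distortion constraint then holds by construction, and the size of the index is bounded by a symmetry argument and Jensen's inequality. The proof uses no typicality, law of large numbers, or channel simulation, and it invokes no lossy coding theorem. It covers correlated files, infinite alphabets, and unbounded distortion measures.
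\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rivate} information retrieval lets a user fetch a file without revealing which file she wants~\cite{Chor}. With only one server, perfect privacy and perfect recovery force her to download everything. The cost drops if some leakage is tolerated~\cite{Lin}, and it drops further if the file may be distorted. Weng \emph{et al.} proposed a model of information retrieval (IR) with both relaxations. Their main theorem~\cite[Thm.~1]{Weng} gives the optimal download rate for large files in terms of mutual information (MI).

The converse in~\cite{Weng} goes through the convexity of the rate-distortion-leakage function. For achievability, that paper appeals to random coding and to an analogy with the Wyner-Ziv problem, without giving a proof. Completing this step requires a lossy source coding theorem for possibly infinite alphabets and unbounded distortion, since the model allows both.

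This paper proves both directions from first principles.
\begin{itemize}
\item We reduce achievability to one observation: among $n+1$ independent and identically distributed (i.i.d.) candidates, a given one is strictly the best with probability at most $1/(n+1)$. Jensen's inequality turns this into the required rate bound (Lemma~\ref{lem:index}).
\item We prove the converse by one chain of inequalities. The query distribution is never changed, so no convexity is needed.
\item We obtain explicit bounds for every file size, with no slack in either constraint (Theorem~\ref{thm:main}). Hence, there is no continuity argument and no separate boundary case.
\end{itemize}

\subsection{Related Work}

The closest work on the same problem is by Yakimenka \emph{et al.}~\cite[Thm.~2]{Yakimenka}. It treats independent uniform files over a finite alphabet, with leakage measured by the server's guessing probability. Achievability is obtained by applying Shannon's rate-distortion theorem~\cite[Ch.~10]{CT} to each query and file.

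The shortest earlier route we know to the general statement is to adapt the variable-length coding theorem of Li and El Gamal~\cite[Thm.~2]{LE}. There, the encoder selects a point of a Poisson process so that the selected codeword has exactly the law of the test channel output; see~\cite{Flamich,Li} for recent refinements. Greedy rejection sampling~\cite{Harsha} serves the same purpose. So does the simple ring toss code~\cite{Hill}, but it requires a bounded density ratio (see~\cite[Sec.~IV-A]{Flamich}). All of these methods simulate the test channel. Our simplification comes from asking only for a codeword that is \emph{no worse} than the channel output. Table~\ref{tab:compare} shows the steps that this removes. The price is a weaker lower-order term than in~\cite{LE,Flamich}, which does not affect the limit.

\begin{table}[t]
\centering
\caption{What each achievability proof uses to control the selected codeword.}
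\label{tab:compare}
\begin{tabular}{@{}P{0.17\columnwidth}P{0.36\columnwidth}P{0.36\columnwidth}@{}}
\toprule
Proof & Its distortion & The size of its index\\
\midrule
Textbook \cite{CT} & Law of large numbers, control of encoding failures, continuity in the distortion & Typical sets and a covering estimate\\[1mm]
Poisson \cite{LE} & Mapping theorem for Poisson processes & Conditional law of the number of earlier points, Jensen's inequality\\[1mm]
This paper & Holds by definition & Symmetry, Jensen's inequality\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. Sending the index of the first codeword within a \emph{fixed} distortion is classical; see, e.g.,~\cite{KZ,KPV,Kostina}. Elkayam and Feder~\cite{EF} analyze random codes through the probability that an independent codeword beats a given one, and our symmetry bound is a counting form of their observation that this probability is uniformly distributed. The Jensen step is the easy half of the Donsker-Varadhan formula~\cite{DV}, used in a similar way in adaptive data analysis~\cite{RZ}. Encoding the index by a power law and time-sharing two deterministic codes both follow~\cite{LE}. Announcing the time-sharing bit in the query follows~\cite[App.~A]{Weng}, and the random coordinate in the converse is a textbook device. What we have not seen elsewhere is the use of a test channel sample as the matching threshold, with the resulting proof of Lemma~\ref{lem:index}.

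\section{Preliminaries and System Model}

\subsection{Notation}

We write $[n]\eqdef\{1,\ldots,n\}$, and logarithms are binary. Entropy and MI are denoted by $\HH$ and $\II$. For a random variable (RV) $V$ and an event $\mathcal{E}$, $\E[V;\mathcal{E}]$ is the expectation of $V$ times the indicator of $\mathcal{E}$. Distributions may be probability mass functions (PMFs), as in~\cite[Thm.~1]{Weng}, or laws on standard Borel spaces, such as Gaussian laws. All functions are measurable.

Besides the chain rule and the data processing inequality, we use two standard facts. First, a binary prefix-free code with lengths $\ell_1,\ell_2,\ldots$ exists if $\sum_k 2^{-\ell_k}\leq 1$, and the expected length of a prefix-free code is at least the entropy of the codeword~\cite[Ch.~5]{CT}. Second, the output of any channel can be generated as a function of its input and an independent RV that is uniform on $[0,1]$~\cite[Lem.~3.22]{Kallenberg}. For PMFs, one simply cuts $[0,1]$ into intervals.

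\subsection{Single-Server Information Retrieval}

We recall the model of~\cite{Weng}. The server holds $\const{M}$ files $\vect{X}^{(1)},\ldots,\vect{X}^{(\const{M})}$, each with $\beta$ symbols from a field $\mathbb{F}$. Let $X_i\in\mathbb{F}^{\const{M}}$ collect the $i$-th symbols of all files, and let $\vect{X}=(X_1,\ldots,X_\beta)$ be the dataset. The $X_i$ are i.i.d.\ with an arbitrary law $P_X$, so the files may be correlated. A superscript $(m)$ always selects the $m$-th file. The user wants the file with random index $M\in[\const{M}]$.

\begin{definition}
\label{def:scheme}
An IR scheme is given by an RV $\vect{S}$, with $M$, $\vect{S}$, and $\vect{X}$ independent, and by three deterministic functions. They produce the query $\vect{Q}=f_{\mathrm{Q}}(M,\vect{S})$, the answer $\vect{A}=f_{\mathrm{A}}(\vect{Q},\vect{X})$, and the estimate $\hat{\vect{X}}=f_{\hat{\mathrm{X}}}(\vect{A},M,\vect{Q})\in\mathbb{F}^\beta$. For each query, the possible answers form a binary prefix-free code.\footnote{This is the convention behind the entropy bound in~\cite[App.~B]{Weng}. Allowing arbitrary binary strings gives the same limit: at rate $\const{R}$, prefixing each answer with a self-delimiting description of its length costs at most $2\log(\beta\const{R}+1)+1$ bits on average.}
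\end{definition}

The \emph{rate} of a scheme is $\E[\ell(\vect{A})]/\beta$, where $\ell$ is the length in bits. Its \emph{distortion} is $\E[d(\vect{X}^{(M)},\hat{\vect{X}})]$, where
\[
d(\vect{u},\vect{v})\eqdef\frac{1}{\beta}\sum_{i=1}^{\beta}d_{\mathrm{sym}}(u_i,v_i)
\]
for some $d_{\mathrm{sym}}\colon\mathbb{F}\times\mathbb{F}\to[0,\infty)$. Its \emph{leakage} is $\rho(P_{\vect{Q}|M})$. As in~\cite{Weng}, the metric $\rho$ is convex and is unchanged when the queries are relabeled. That paper also takes $M$ uniform and $d_{\mathrm{sym}}$ translation invariant, but we need neither assumption.

\subsection{Problem Formulation}

Let $\const{R}^*_\beta(\const{D},\const{L})$ be the infimum of the rates of schemes with distortion at most $\const{D}$ and leakage at most $\const{L}$. We compare it with
\begin{equation}
\const{R}(\const{D},\const{L})\eqdef\inf\,\II(X;Y\mid\vect{Q}).
\label{eq:RDL}
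\end{equation}
Here, $Y\in\mathbb{F}^{\const{M}}$, and the infimum is over the joint laws
\begin{equation}
P_M\,P_{\vect{Q}|M}\,P_X\,P_{Y|X,\vect{Q}}
\label{eq:law}
\end{equation}
that satisfy
\begin{equation}
\E\bigl[d_{\mathrm{sym}}(X^{(M)},Y^{(M)})\bigr]\leq\const{D},\qquad\rho(P_{\vect{Q}|M})\leq\const{L}.
\label{eq:feasible}
\end{equation}
We call such a law \emph{feasible}, and we call $P_{Y|X,\vect{Q}}$ its \emph{test channel}. In~\cite{Weng}, $X$ and $Y$ are written $X^{[\const{M}]}$ and $\hat{X}^{[\const{M}]}$, and both infima are written as minima. We do not assume that they are attained, and we set $\inf\emptyset=\infty$.

\section{Rate-Distortion-Leakage Trade-off}

We begin with two lemmas, then state the theorem, and then describe the scheme that achieves it. The first lemma contains the main idea.

\begin{lemma}
\label{lem:index}
Let $X$ and $Y$ be any RVs with $\II(X;Y)<\infty$, and let $\delta$ be a real function. Let $C_1,C_2,\ldots$ be i.i.d.\ with law $P_Y$ and independent of $(X,Y)$, and put
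\[
K\eqdef\inf\{k\geq 1\colon\delta(X,C_k)\leq\delta(X,Y)\}.
\]
Then, for every $a>1$,
\[
\E[\log K]\leq a\bigl(\II(X;Y)+\log c\bigr),
\]
where
\begin{equation}
c\eqdef 1+\int_1^\infty t^{-a}\,\mathrm{d}t=\frac{a}{a-1}.
\label{eq:c}
\end{equation}
In particular, $K$ is finite almost surely.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:index}.
\end{IEEEproof}

The second lemma is a standard fact of Carath\'eodory type. Its only role is to make the functions in Definition~\ref{def:scheme} deterministic.

\begin{lemma}
\label{lem:two}
Let $V$ and $W$ be integrable real functions on a probability space. There are points $z_0,z_1$ and a weight $\lambda\in[0,1]$ such that
\begin{align*}
(1-\lambda)V(z_0)+\lambda V(z_1)&\leq\E[V],\\
(1-\lambda)W(z_0)+\lambda W(z_1)&\leq\E[W].
\end{align*}
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:two}.
\end{IEEEproof}

\subsection{Optimal Download Rate}

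\begin{theorem}
\label{thm:main}
For all $\const{D}$ and $\const{L}$ and every file size $\beta\geq1$,
\begin{align*}
\const{R}(\const{D},\const{L})&\leq\const{R}^*_\beta(\const{D},\const{L})\\
&\leq\Bigl(1+\frac1\beta\Bigr)^{2}\Bigl(\const{R}(\const{D},\const{L})+\frac{2\log(\beta+1)+1}{\beta}\Bigr).
\end{align*}
Consequently, $\lim_{\beta\to\infty}\const{R}^*_\beta(\const{D},\const{L})=\const{R}(\const{D},\const{L})$.
\end{theorem}

The last assertion is~\cite[Thm.~1]{Weng}. Both inequalities are proved in Appendix~\ref{app:main}, the second by means of the following scheme.

\subsection{Achievable Scheme}
\label{sec:scheme}

Fix a feasible law with $I\eqdef\II(X;Y\mid\vect{Q})<\infty$. Take $a=1+1/\beta$, so that $c=\beta+1$. By~\eqref{eq:c}, $\sum_{k\geq1}k^{-a}\leq c$. Hence, the positive integers have a prefix-free code with lengths
\begin{equation}
\ell_k=\lceil a\log k+\log c\rceil.
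\label{eq:lengths}
\end{equation}
The server does not know $M$, so it scores a reconstruction $\vect{y}$ of the whole dataset $\vect{x}$ by its expected distortion given the query,
\[
\delta_{\vect{q}}(\vect{x},\vect{y})\eqdef\sum_{m\in[\const{M}]}P_{M|\vect{Q}}(m|\vect{q})\,d(\vect{x}^{(m)},\vect{y}^{(m)}).
\]

Choose a function $g$ such that $g(\vect{q},\vect{x},U)$ has law $\prod_{i=1}^{\beta}P_{Y|X,\vect{Q}}(\cdot|x_i,\vect{q})$ when $U$ is uniform on $[0,1]$. For now, let the two parties share a \emph{seed} $Z$ that is independent of $(M,\vect{Q},\vect{X})$. It consists of uniform RVs $U_0,U_1,\ldots$ and dummy datasets $\tilde{\vect{X}}_1,\tilde{\vect{X}}_2,\ldots$ distributed as $\vect{X}$, all independent.
\begin{itemize}
\item The user draws $\vect{Q}$ from $P_{\vect{Q}|M}$ and sends it. Both parties can now compute the codewords $\vect{C}_k=g(\vect{Q},\tilde{\vect{X}}_k,U_k)$, $k\geq1$.
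\item The server computes $\vect{Y}=g(\vect{Q},\vect{X},U_0)$. Using the code in~\eqref{eq:lengths}, it returns the least $K$ such that
\begin{equation}
\delta_{\vect{Q}}(\vect{X},\vect{C}_K)\leq\delta_{\vect{Q}}(\vect{X},\vect{Y}).
\label{eq:rule}
\end{equation}
If there is no such index, which has probability zero by Lemma~\ref{lem:index}, it returns $1$.
\item The user outputs $\hat{\vect{X}}=\vect{C}_K^{(M)}$.
\end{itemize}
In the final scheme, the seed takes one of two fixed values supplied by Lemma~\ref{lem:two}, and one extra query bit tells the server which.

\section{Conclusion}

We have given a self-contained proof of the rate-distortion-leakage theorem of Weng \emph{et al.} The encoder waits for a codeword that does as well as one sample of the test channel. This settles the distortion at once and leaves only the waiting time to be bounded. For $\const{M}=1$, the same argument proves the variable-length form of Shannon's rate-distortion theorem.

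\appendices

\section{Proof of Lemma~\ref{lem:index}}
\label{app:index}

Let $\Pr_0$ and $\E_0$ refer to the experiment in which $Y$ is instead drawn from $P_Y$ independently of everything else. In that experiment, $Y,C_1,\ldots,C_n$ are i.i.d.\ given $X$. The event $K>n$ says that $Y$ has a strictly smaller value of $\delta(X,\cdot)$ than the other $n$ candidates. At most one candidate has this property, so symmetry gives $\Pr_0(K>n)\leq 1/(n+1)$. Taking $n=\lfloor t\rfloor$, we get $\Pr_0(K>t)\leq1/t$ for all real $t>0$. By~\eqref{eq:c},
\[
\E_0\bigl[K^{1/a}\bigr]=\int_0^\infty{\Pr}_0(K>t^a)\,\mathrm{d}t\leq c.
\]

Since $\II(X;Y)<\infty$, the true experiment has the density $r=\frac{\mathrm{d}P_{X,Y}}{\mathrm{d}(P_X\times P_Y)}(X,Y)$ with respect to $\Pr_0$, and $\E[\log r]=\II(X;Y)$. By Jensen's inequality,
\begin{align*}
\frac1a\,\E[\log K]-\II(X;Y)&=\E\Bigl[\log\frac{K^{1/a}}{r}\Bigr]\leq\log\E\Bigl[\frac{K^{1/a}}{r}\Bigr]\\
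&=\log\E_0\bigl[K^{1/a};r>0\bigr]\leq\log c.
\end{align*}

\section{Proof of Lemma~\ref{lem:two}}
\label{app:two}

We use the pairing of positive and negative values familiar from Skorokhod embedding~\cite[Ch.~14]{Kallenberg}. Subtracting constants, assume that $\E[V]=\E[W]=0$. If $W=0$ almost surely, take $z_0=z_1$ to be a point where $W=0$ and $V\leq0$.

Otherwise, $h\eqdef\E[W;W>0]=-\E[W;W\leq0]$ is positive. Let $(V',W')$ be the values at a second, independent point. The event $\mathcal{E}=\{W>0\geq W'\}$ has positive probability, and
\[
\E[WV'-W'V;\mathcal{E}]=h\,\E[V;W\leq0]+h\,\E[V;W>0]=0.
\]
So some pair $(z_0,z_1)\in\mathcal{E}$ has $WV'-W'V\leq0$. Give $z_0$ and $z_1$ weights proportional to $-W'$ and $W$, respectively. The weighted average of $W$ is then zero, and that of $V$ is at most zero.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{Converse.} Take a scheme with rate $\const{R}<\infty$, distortion at most $\const{D}$, and leakage at most $\const{L}$. Run its decoder for every index, putting $\vect{Y}^{(m)}\eqdef f_{\hat{\mathrm{X}}}(\vect{A},m,\vect{Q})$, and let $Y_i\in\mathbb{F}^{\const{M}}$ collect the $i$-th symbols of these estimates. Let $T$ be uniform on $[\beta]$ and independent of everything else. Then,
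\begin{align*}
\beta\const{R}&\geq\HH(\vect{A}\mid\vect{Q})\geq\II(\vect{X};\vect{A}\mid\vect{Q})\\
&\overset{(a)}{=}\sum_{i=1}^{\beta}\II(X_i;\vect{A},X_1,\ldots,X_{i-1}\mid\vect{Q})\\
&\overset{(b)}{\geq}\sum_{i=1}^{\beta}\II(X_i;Y_i\mid\vect{Q})\\
&\overset{(c)}{=}\beta\,\II(X_T;Y_T,T\mid\vect{Q})\geq\beta\,\II(X_T;Y_T\mid\vect{Q}).
\end{align*}
Step $(a)$ is the chain rule, with the $X_i$ independent given $\vect{Q}$. Step $(b)$ uses that $Y_i$ is a function of $(\vect{A},\vect{Q})$. Step $(c)$ uses that $X_T$ is independent of $(T,\vect{Q})$.

The law of $(M,\vect{Q},X_T,Y_T)$ has the form~\eqref{eq:law}, because $(\vect{X},T)$ is independent of $(M,\vect{Q})$ and $Y_T$ is a function of $(\vect{Q},\vect{X},T)$. For this law, the left-hand sides in~\eqref{eq:feasible} are exactly the distortion and the leakage of the scheme. It is therefore feasible, and $\const{R}\geq\const{R}(\const{D},\const{L})$.

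\smallskip
\textbf{Achievability.} We may assume that $\const{R}(\const{D},\const{L})<\infty$. Consider the scheme of Section~\ref{sec:scheme}, first with the random seed. Given $\vect{Q}$, the codewords are i.i.d.\ with the law of $\vect{Y}$ and are independent of $(\vect{X},\vect{Y})$. Also, the pairs $(X_i,Y_i)$ are i.i.d.\ given $\vect{Q}$, so $\II(\vect{X};\vect{Y}\mid\vect{Q})=\beta I$. Applying Lemma~\ref{lem:index} conditionally on $\vect{Q}$ and averaging gives $\E[\log K]\leq a(\beta I+\log c)$. By~\eqref{eq:lengths},
\begin{align}
\E[\ell_K]&\leq a\,\E[\log K]+\log c+1\notag\\
&\leq a^2(\beta I+2\log c+1).
\label{eq:rate}
\end{align}
The conditional law of $M$ given $(\vect{Q},\vect{X},Z)$ is $P_{M|\vect{Q}}$. Hence, by~\eqref{eq:rule} and~\eqref{eq:feasible},
\begin{align}
\E\bigl[d(\vect{X}^{(M)},\vect{C}_K^{(M)})\bigr]&=\E\bigl[\delta_{\vect{Q}}(\vect{X},\vect{C}_K)\bigr]\leq\E\bigl[\delta_{\vect{Q}}(\vect{X},\vect{Y})\bigr]\notag\\
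&=\E\bigl[d(\vect{X}^{(M)},\vect{Y}^{(M)})\bigr]\leq\const{D}.
\label{eq:dist}
\end{align}

It remains to remove the seed. Each fixed value $z$ gives an IR scheme, with expected answer length $V(z)$ and distortion $W(z)$. The means of $V(Z)$ and $W(Z)$ are bounded by~\eqref{eq:rate} and~\eqref{eq:dist}. Apply Lemma~\ref{lem:two} on the probability-one set where both are finite, obtaining $z_0$, $z_1$, and $\lambda$. The user draws an independent bit $B$ with $\Pr(B=1)=\lambda$ and sends the query $(\vect{Q},B)$, and both parties use the seed $z_B$. This scheme satisfies Definition~\ref{def:scheme} and obeys the bounds~\eqref{eq:rate} and~\eqref{eq:dist}. Its query distribution is a mixture of two relabelings of $P_{\vect{Q}|M}$, so its leakage is at most $\rho(P_{\vect{Q}|M})\leq\const{L}$. Dividing~\eqref{eq:rate} by $\beta$ and taking the infimum over feasible laws proves the theorem.\hfill$\blacksquare$

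\begin{remark}
The assumptions on $\rho$ were used only to append $B$, and the limit holds without them. Fix a length $b$, and cut the files into $n$ blocks of length $b$ and fewer than $b$ leftover symbols. Send only $\vect{Q}$. Of the two seeds for length $b$, use the one with smaller distortion on $\lceil\theta n\rceil$ blocks, where $\theta$ is its weight, and use the other on the remaining blocks. For each leftover symbol, use the seed for length $1$ with smaller distortion. The distortion is at most $\const{D}$, and as $n\to\infty$ the rate tends to at most $(1+1/b)^2\bigl(I+(2\log(b+1)+1)/b\bigr)$. Now let $b\to\infty$.
\end{remark}

\end{document}
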